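# Removing the Second Bifunction from the Resolvent of a Mixed Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

We study the resolvent of a sum $f+h$ of monotone bifunctions on a closed convex subset $C$ of a Hilbert space. Here $f$ satisfies the usual Blum–Oettli conditions, while $h$ vanishes on the diagonal, is convex in the second variable, and is weakly sequentially upper semicontinuous in the first. We prove that every such resolvent on $C$ is the resolvent of a single Blum–Oettli bifunction if and only if $C$ is an affine subspace or has a bounded slice. In particular, $h$ can always be removed on a bounded set, but not always on a half-plane or on the positive cone of $\ell^2$.

## 1. Introduction

In this paper we determine the convex sets on which mixed equilibrium problems have more resolvents than classical equilibrium problems. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The *resolvent* of a bifunction $F:C\times C\to\mathbb R$ is given, for $r>0$ and $x\in H$, by

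$$T_r^Fx=\Big\{z\in C: F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\ \forall y\in C\Big\}.\tag{1.1}$$

The bifunction $F$ is *monotone* if $F(x,y)+F(y,x)\le0$ for all $x,y\in C$. The classical theory of Blum and Oettli [2] and of Combettes and Hirstoaga [3] concerns the following class.

*Definition 1.1.* A bifunction $f:C\times C\to\mathbb R$ is *standard* if

- (f1) $f(x,x)=0$ for all $x\in C$;
- (f2) $f$ is monotone, and $\limsup_{t\downarrow0}f(x+t(u-x),y)\le f(x,y)$ for all $x,u,y\in C$;
- (f3) $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

Cianciaruso, Marino, Muglia, and Yao [1] considered the mixed problem

$$\text{Find }x\in C\quad\text{s.t. } f(x,y)+h(x,y)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C,\tag{1.2}$$

where $A:C\to H$, $f$ is standard, and $h:C\times C\to\mathbb R$ satisfies

- (h1) $h(x,x)=0$ for all $x\in C$;
- (h2) $h$ is monotone, and $\limsup_nh(x_n,y)\le h(x,y)$ whenever $y\in C$ and $x_n\rightharpoonup x$ in $C$;
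- (h3) $h(x,\cdot)$ is convex for all $x\in C$.

We write $MEP(f,h,A)$ for its solution set. Weak upper semicontinuity is taken along sequences in (h2), which is how it is used in [1]; Remark 3.8 discusses nets. By [1, Lemma 3.5], $T_r^{f+h}$ is single valued, everywhere defined, and firmly nonexpansive under the coercivity condition

- (H) for each $r>0$ and $x\in H$ there are a bounded set $K\subset C$ and $a\in K$ such that $-f(a,z)+h(z,a)+\frac1r\langle a-z,z-x\rangle<0$ for all $z\in C\setminus K$.

This lemma is the basis of later iterative schemes, for example those in [5, 6].

The bifunction $h$ is of the type occurring in Fan's inequality [4]. It need not be lower semicontinuous in the second variable, so $f+h$ need not be standard. An algorithm such as that of [1], however, sees the pair $(f,h)$ only through its resolvent. It is therefore natural to ask whether a single standard bifunction could have produced the same mapping. We have not found this question in the literature.

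Standard bifunctions generate maximal monotone operators; see [7–9]. Conversely, Krauss [10] and Bianchi, Hadjisavvas, and Pini [11] represent every maximal monotone operator by saddle functions. These take extended real values and are not required to be standard. Cotrina and García [12] compare a bifunction with its convex and lower semicontinuous regularizations, but such a regularization can destroy (f1), as Remark 3.2 shows. So these results do not settle the question. Its answer depends on the shape of $C$ at infinity.

*Definition 1.2.* A *slice* of $C$ is a set $\{v\in C:\langle e,v\rangle\le\alpha\}$, where $e\in H$ and $\alpha>\inf_{v\in C}\langle e,v\rangle$.

The closed convex sets with a bounded slice are the well-positioned sets of Adly, Ernst, and Théra [13].

We prove that if $C$ is an affine subspace or has a bounded slice, then $h$ can be replaced by a standard bifunction without changing any resolvent or solution set (Theorem 3.1). On every other $C$ we construct an $h$ satisfying (h1)–(h3) and (H) whose resolvent is not that of any standard bifunction (Theorem 3.6).

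## 2. Preliminaries

**Lemma 2.1** (see [3, Lemma 2.12]). *If $f$ is standard and $r>0$, then $T_r^f$ is single valued, defined on all of $H$, and firmly nonexpansive.*

**Lemma 2.2** (see [14, Theorems 35.1 and 23.4, Corollary 24.5.1]). *Let $U$ and $V$ be open convex subsets of Euclidean spaces.*

1. *A finite function on $U\times V$ that is concave in the first variable and convex in the second is continuous.*
2. *If $\varphi:U\to\mathbb R$ is convex, then $(\xi,\eta)\mapsto\max\{\langle w,\eta\rangle:w\in\partial\varphi(\xi)\}$ is finite and upper semicontinuous.*

Let $F$ vanish on the diagonal and be convex in the second variable. We put

$$F'(x,y)=\lim_{s\downarrow0}\frac{F(x,x+s(y-x))}{s}=\inf_{0<s\le1}\frac{F(x,x+s(y-x))}{s}\in[-\infty,\infty).\tag{2.1}$$

Then $F'\le F$, $F'(x,x)=0$, and $F'(x,\cdot)$ is convex. Moreover $F'(x,x+s(y-x))=sF'(x,y)$ for $0<s\le1$, and $(F+G)'=F'+G'$. For each $x\in C$,

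$$F(x,y)\ge0\quad\forall y\in C\iff F'(x,y)\ge0\quad\forall y\in C.\tag{2.2}$$

**Lemma 2.3.** *Let $h$ satisfy (h1)–(h3), let $x,y\in C$, and put $x_s=x+s(y-x)$. Then*

1. *$-h(x_s,x)\le-s\,h'(y,x)$ for $0<s\le1$;*
2. *$\limsup_{s\downarrow0}\big(-h'(x_s,x)/s\big)\le h'(x,y)$.*

*Proof.* For $0\le\rho<s<\sigma\le1$, convexity of $h(x_s,\cdot)$ gives $-h(x_s,x_\rho)/(s-\rho)\le h(x_s,x_\sigma)/(\sigma-s)$. Letting $\rho\uparrow s$, we get

$$-\frac{h(x_s,x)}s\le-\frac{h'(x_s,x)}s\le\frac{h(x_s,x_\sigma)}{\sigma-s}.\tag{2.3}$$

For $\sigma=1$ the last term is at most $-h(y,x_s)/(1-s)\le-h'(y,x)$. This proves (1), the case $s=1$ being $h'\le h$. For (2), let $s\downarrow0$ in (2.3) using (h2), and then let $\sigma\downarrow0$. □

**Lemma 2.4.** *The set $C$ has a bounded slice if and only if there are $e\in H$ and $c\in\mathbb R$ such that*

$$\|v\|\le\langle e,v\rangle+c,\quad\forall v\in C.\tag{2.4}$$

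*A set containing a line has no bounded slice. If $\dim H<\infty$, the converse also holds.*

*Proof.* Under (2.4), all slices defined by $e$ are bounded. Conversely, let the slice defined by $e$ and $\alpha$ be bounded. Choose $v_0\in C$ with $\delta=\alpha-\langle e,v_0\rangle>0$, and let the slice lie within distance $R$ of $v_0$. If $v\in C$ is outside the slice, then $v_0+\delta(v-v_0)/\langle e,v-v_0\rangle$ is inside it. Hence for all $v\in C$

$$\|v-v_0\|\le R+\frac R\delta\big(\langle e,v-v_0\rangle+R\|e\|\big),$$

which is an inequality of the form (2.4).

Clearly (2.4) cannot hold on a line. If $\dim H<\infty$ and $C$ contains no line, some functional is positive on all nonzero recession directions of $C$. Its slices are bounded by [14, Theorem 8.4]. □

The next lemma uses the decomposition of a convex set into parts (see [15]).

**Lemma 2.5.** *There is a function $\omega:C\to(0,1/4]$ with the following property. Let $x\ne u$ be points of $C$ and put $x_t=x+t(u-x)$. As $t\downarrow0$,*

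1. *$\omega(x_t)\to\omega(x)$ if $x_t\in C$ for some $t<0$;*
2. *$\omega(x_t)\to0$ otherwise.*

*Proof.* For $x,o\in C$ let $\theta(x,o)=\sup\{\theta\in[0,1):x\in\theta o+(1-\theta)C\}$. Since $C$ is convex, $\theta(\cdot,o)$ is concave and $\theta(x,z)\ge\theta(x,o)\theta(o,z)$. Thus $\theta(x,o)\theta(o,x)>0$ defines an equivalence relation, and all points of an open segment in $C$ are equivalent. Choose one representative in each class, let $o(x)$ represent the class of $x$, and put $\omega(x)=\theta(x,o(x))/4$.

In case (1), $x$ lies in an open segment of $C$ with direction $u-x$. On this segment $\omega$ is concave, hence continuous.

In case (2), the points $x_t$ with $0<t<1$ have a common representative $o$. If $x_t=\theta x_{1/2}+(1-\theta)c$ with $c\in C$, then $c=x_\tau$ for some $\tau\ge0$, so $\theta\le2t$. Therefore $\theta(x_t,o)\theta(o,x_{1/2})\le2t$, and $\theta(o,x_{1/2})>0$. □

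## 3. Main Theorem

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of $H$ that is an affine subspace or has a bounded slice. Let $h$ satisfy (h1)–(h3). Then there is a standard bifunction $g$ on $C$ with $g'=h'$.*

*Consequently, for every standard $f$, every $r>0$, and every $A:C\to H$, the bifunction $f+g$ is standard and*

$$T_r^{f+h}=T_r^{f+g},\qquad MEP(f,h,A)=MEP(f+g,0,A).\tag{3.1}$$

*Proof.* The identities (3.1) follow from $g'=h'$ by (2.2). We construct $g$ in seven steps.

*Step 1.* If $C$ is affine, then $h$ itself is standard.

We have $h(x,\cdot)\le-h(\cdot,x)$, and the right-hand side is finite and lower semicontinuous. By Baire's theorem it is bounded above on a nonempty relatively open subset of $C$. Hence the convex function $h(x,\cdot)$ is continuous on $C$. The other conditions are immediate.

From now on we assume (2.4). For Steps 2 and 3, suppose that $0\in C$ and put

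$$K=\{v\in C:\|v\|\le1\},\qquad p(v)=-h(v,0),\qquad d(v)=h'(0,v).$$

We have $d\le h(0,\cdot)\le p$. By (h2) and the Eberlein–Šmulian theorem, $p$ is weakly lower semicontinuous on the weakly compact set $K$. In particular it is bounded below there. Convexity and homogeneity of $d$ give

$$d\Big(\sum_{i=1}^n\lambda_iv_i\Big)\le\sum_{i=1}^n\lambda_id(v_i)\quad\text{if }\lambda_i>0,\ v_i\in C,\ \sum_{i=1}^n\lambda_iv_i\in C.\tag{3.2}$$

*Step 2.* Let $w_i\in K$ and $\lambda_i>0$ with $\sum_{i\ge1}\lambda_i=1$. Let $(\gamma_i)$ be a real sequence, bounded below, with $d(w_i)\le\gamma_i$. Then $b=\sum_i\lambda_iw_i$ satisfies $d(b)\le\sum_i\lambda_i\gamma_i$.

We use a gliding hump argument. Suppose that $\gamma=\sum_i\lambda_i\gamma_i$ is finite and that $d(b)>\gamma+2\eta$ for some $\eta>0$. Put

$$b_k=\sum_{i\le k}\lambda_iw_i,\qquad c_k=b-b_k,\qquad m_k=\sum_{i>k}\lambda_i.$$

Then $b_k\in K$ and $c_k\in m_kK$. By (3.2) there is $k_0$ such that $d(b_k)\le\gamma+\eta$ for $k\ge k_0$.

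Let $k_1,\dots,k_J\ge k_0$ satisfy $\sum_jm_{k_j}\le1$. Then $y_J=\sum_{j\le J}c_{k_j}$ lies in $K$, and $Jb=y_J+\sum_{j\le J}b_{k_j}$. So (3.2) gives

$$p(y_J)\ge d(y_J)\ge Jd(b)-J(\gamma+\eta)>J\eta.\tag{3.3}$$

We choose the indices inductively, starting from $\varepsilon_0=1/2$. Given $\varepsilon_{J-1}$, take $k_J\ge k_0$ with $m_{k_J}\le\varepsilon_{J-1}$. By (3.3) and lower semicontinuity, there is $\varepsilon_J\in(0,\varepsilon_{J-1}/2]$ such that $p(v)>J\eta$ whenever $v\in K$ and $\|v-y_J\|\le2\varepsilon_J$.

The points $y_J$ converge to some $y\in K$, and $\|y-y_J\|\le2\varepsilon_J$. Hence $p(y)>J\eta$ for every $J$. This is impossible, because $h$ is real valued.

*Step 3.* If $\mu$ is a Radon probability measure on $K$, with the weak topology, and $b$ is its barycenter, then $d(b)\le\int p\,d\mu$.

For $n\ge2$ and $\gamma\in\mathbb R$, consider the convex set

$$E_{n,\gamma}=\{v\in K:h(u,v)\le\gamma\text{ for all }u\in K\text{ with }\|u\|\le1/n\}.$$

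Its closure $D_{n,\gamma}$ is convex and weakly compact. If $v\in E_{n,\gamma}$ and $0<s\le1/n$, then

$$0=h(sv,sv)\le s\,h(sv,v)+(1-s)h(sv,0),$$

so $p(sv)\le s\gamma/(1-s)$. By lower semicontinuity, this bound extends to $v\in D_{n,\gamma}$. Since $d(v)\le p(sv)/s$, letting $s\downarrow0$ shows that

$$d\le\gamma\quad\text{on }D_{n,\gamma}.\tag{3.4}$$

On the other hand, if $v\in K$ and $p(v)<\gamma$, then $h(0,v)<\gamma$. By (h2), $v\in E_{n,\gamma}$ for some $n$.

Fix $\varepsilon>0$. Each Borel set $\{v\in K:(j-1)\varepsilon\le p(v)<j\varepsilon\}$, $j\in\mathbb Z$, is covered by the sets $D_{n,j\varepsilon}$, $n\ge2$. We can therefore partition $K$ into countably many Borel sets $B_i\subset D_{n_i,\gamma_i}$ such that $p<\gamma_i\le p+\varepsilon$ on $B_i$.

Discard the null sets and put $\lambda_i=\mu(B_i)$. The barycenter $w_i$ of $\lambda_i^{-1}\mu|_{B_i}$ belongs to the closed convex set $D_{n_i,\gamma_i}$, and $b=\sum_i\lambda_iw_i$. By (3.4) and Step 2, or (3.2) if the sum is finite,

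$$d(b)\le\sum_i\lambda_i\gamma_i\le\int p\,d\mu+\varepsilon.$$

The claim follows on letting $\varepsilon\downarrow0$.

*Step 4.* For $x\in C$, let $\mathcal A(x)$ be the set of continuous affine functions $a$ on $H$ such that $a(v)\le-h'(v,x)$ for all $v\in C$. Then $\mathcal A(x)\ne\emptyset$, and $k(x,y)=\sup_{a\in\mathcal A(x)}a(y)$ satisfies

$$h'(x,y)\le k(x,y)\le-h'(y,x),\quad\forall y\in C.\tag{3.5}$$

This is a closed convex envelope of the kind used in [10, 11]. The point is to prove the left inequality.

After a translation, assume that $x=0$. Put $q(v)=-h'(v,0)$ on $C$ and $q=+\infty$ elsewhere. Let $\bar q$ be the function whose epigraph is the closed convex hull of the epigraph of $q$.

Suppose that $b\in C$ and $\bar q(b)\le\beta\in\mathbb R$. Then there are finite convex combinations of points of $C$ such that

$$b_n=\sum_i\lambda_{n,i}v_{n,i}\to b,\qquad\sum_i\lambda_{n,i}q(v_{n,i})\le\beta_n\to\beta.$$

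Put $\nu_{n,i}=1+\|v_{n,i}\|$. By (2.4), there is $\Lambda\ge1$ with $\sum_i\lambda_{n,i}\nu_{n,i}\le\Lambda$ for all $n$. This is the only use of the bounded slice.

Let $\mu_n$ be the probability measure on $K$ that places mass $\lambda_{n,i}\nu_{n,i}/\Lambda$ at $v_{n,i}/\nu_{n,i}$ and the remaining mass at $0$. Its barycenter is $b_n/\Lambda$. Lemma 2.3(1) gives $p(sv)\le sq(v)$ for $0<s\le1$, and so $\int p\,d\mu_n\le\beta_n/\Lambda$.

Let $\mu$ be a weak* cluster point of $(\mu_n)$ among the Radon probability measures on $K$. Its barycenter is $b/\Lambda$. Since $p$ is weakly lower semicontinuous, $\int p\,d\mu\le\beta/\Lambda$. Step 3 now yields $d(b)=\Lambda d(b/\Lambda)\le\beta$.

Thus $d\le\bar q\le q$ on $C$, and in particular $\bar q(0)=0$. A lower semicontinuous convex function that is finite at one point is proper, so it is the supremum of its continuous affine minorants. Those of $\bar q$ are exactly the elements of $\mathcal A(0)$. Hence $k(0,\cdot)=\bar q$, and (3.5) follows.

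*Step 5.* For $0<s\le1/2$, the bifunction $k_s(x,y)=k(x,x+s(y-x))/s$ is real valued and satisfies (f1) and (f3). Moreover $h'\le k_s\le k_{1/2}$, and $k_{1/2}$ is monotone.

By Step 4, $k(x,\cdot)$ is convex and lower semicontinuous, $k>-\infty$, and $k(x,x)=0$. Since $-h'(v,\cdot)$ is concave,

$$(1-t)\mathcal A(x)+t\mathcal A(y)\subset\mathcal A((1-t)x+ty),\quad0<t<1.$$

So $k$ is concave in its first variable. At the midpoint $m=(x+y)/2$ we obtain

$$k(x,m)+k(y,m)\le2k(m,m)=0.\tag{3.6}$$

Hence $k_{1/2}$ is finite and monotone. The inequality $k_s\le k_{1/2}$ follows from convexity, and $h'\le k_s$ follows from (3.5).

*Step 6.* With $\omega$ as in Lemma 2.5, define

$$g(x,y)=k_{\omega(x)}(x,y).\tag{3.7}$$

Then $g$ is monotone, satisfies (f1) and (f3), and $g'=h'$.

The first assertions follow from Step 5, since $g\le k_{1/2}$. Put $x_s=x+s(y-x)$. By (3.5),

$$h'(x,y)\le\frac{k(x,x_s)}s\le-\frac{h'(x_s,x)}s.$$

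By Lemma 2.3(2), the middle term tends to $h'(x,y)$ as $s\downarrow0$. By (3.7), its limit is also $g'(x,y)$.

*Step 7.* The bifunction $g$ satisfies the limit condition in (f2).

Fix $x,u,y\in C$ with $u\ne x$. Now write $x_t=x+t(u-x)$ and $s_t=\omega(x_t)$.

Suppose first that $x_t\in C$ for some $t<0$, so that $s_t\to s_0$. Consider

$$\kappa(t;\alpha,\beta)=k\big(x_t,\;x+\alpha(u-x)+\beta(y-x)\big).$$

The second argument is the midpoint of $x_t$ and $2\beta y+(1-2\beta)x_\tau$, where $\tau=(2\alpha-t)/(1-2\beta)$. Both points belong to $C$ when $(t,\alpha,\beta)$ is near $(0,0,s_0)$. By (3.6), $\kappa$ is finite there. It is concave in $t$ and convex in $(\alpha,\beta)$, so it is continuous by Lemma 2.2(1). Consequently

$$g(x_t,y)=\frac{\kappa(t;t(1-s_t),s_t)}{s_t}\longrightarrow g(x,y).$$

In the remaining case, $s_t\to0$. Fix $\sigma\in(0,1)$ and put $w=x+\sigma(y-x)$. Then

$$y-x_t=\frac1\sigma(w-x_t)+c_t(u-x_t),\qquad c_t=\frac{t(1-\sigma)}{\sigma(1-t)}.$$

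For small $t>0$, the point $x_t+s_t(y-x_t)$ is therefore a convex combination of $(x_t+w)/2$, $(x_t+u)/2$, and $x_t$. The first two weights are $2s_t/\sigma$ and $2s_tc_t$. By convexity of $k(x_t,\cdot)$ and monotonicity of $k_{1/2}$,

$$\begin{aligned}g(x_t,y)&\le\frac1\sigma k_{1/2}(x_t,w)+c_tk_{1/2}(x_t,u)\\&\le-\frac1\sigma k_{1/2}(w,x_t)-c_tk_{1/2}(u,x_t).\end{aligned}$$

Since $c_t\downarrow0$ and $k_{1/2}$ is lower semicontinuous in the second variable,

$$\limsup_{t\downarrow0}g(x_t,y)\le-\frac{k_{1/2}(w,x)}\sigma\le-\frac{h'(w,x)}\sigma.$$

Let $\sigma\downarrow0$. Lemma 2.3(2) gives $\limsup_{t\downarrow0}g(x_t,y)\le h'(x,y)\le g(x,y)$. Thus $g$ is standard. □

*Remark 3.2.* One cannot obtain $g$ simply by closing $h$ in the second variable. On $C=[0,1]$, let $h(x,y)=(x-y)/\sqrt x$ for $x>0$, let $h(0,0)=0$, and let $h(0,y)=-1$ for $y>0$. Then (h1)–(h3) hold, but the lower semicontinuous hull of $h(0,\cdot)$ equals $-1$ at $0$.

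The algorithm of [1, Theorem 3.9] uses $f$ and $h$ only through $u_n=T_{r_n}^{f+h}(x_n-r_nAx_n)$. On the sets covered by Theorem 3.1, it therefore coincides, iterate by iterate, with an instance in which $h=0$. On a general set the reduction holds locally.

**Corollary 3.3.** *Let $C$ be any nonempty closed convex set, let $f$ be standard, and let $h$ satisfy (h1)–(h3). For each closed ball $B$ meeting $C$ there is a standard bifunction $g_B$ on $C\cap B$ such that*

$$z\in T_r^{f+h}x\iff z=T_r^{g_B}x,\qquad\forall z\in C\cap\operatorname{int}B,\ r>0,\ x\in H.\tag{3.8}$$

*Proof.* Apply Theorem 3.1 on the bounded set $C\cap B$. If $z\in C\cap\operatorname{int}B$ satisfies the inequality in (1.1) for all $y\in C\cap B$, then by convexity it satisfies it for all $y\in C$. □

Under (H), a solution of the resolvent inequality on $C$, or on $C\cap B\supset K$, must lie in $K$. Taking $B$ large, we see from (3.8) and Lemma 2.1 that $T_r^{f+h}$ is single valued, everywhere defined, and firmly nonexpansive. This recovers the conclusion of [1, Lemma 3.5] quoted in the introduction.

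We now show that the hypothesis on $C$ in Theorem 3.1 is necessary. The example is built from a convex function on a half-plane.

**Lemma 3.4.** *There is a convex function $\varphi:\mathbb R\times(0,\infty)\to\mathbb R$ with the following properties.*

1. *There is a differentiable function $\psi$ on $(0,1)$, with $\psi'(\tau)\to-\infty$ and $\tau\psi'(\tau)\to0$ as $\tau\downarrow0$, such that for each $R>0$ we have $\varphi(\rho,\tau)=\psi(\tau)$ when $|\rho|<R$ and $0<\tau<\delta(R)$, for some $\delta(R)>0$.*
2. *If $\rho\ge0$ and $(\alpha,\beta)\in\partial\varphi(\rho,\tau)$, then $0\le\alpha\le1$, $\beta\le0$, and $\alpha\rho+\beta\tau\ge-1$.*
3. *There are points $z_n=(\rho_n,\tau_n)$, with $\rho_n\to\infty$ and $\tau_n\to0$, such that $\varphi$ is affine near $z_n$ and $\langle\nabla\varphi(z_n),z_n\rangle=-1/8$.*

*Proof.* The map $\lambda\mapsto\lambda^{-\lambda}$ is a convex decreasing bijection of $[1,\infty)$ onto $(0,1]$. Let $\psi$ be its inverse, extended by $\psi=1$ on $[1,\infty)$. Then $\psi$ is convex, and

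$$\tau\psi'(\tau)=-\frac1{1+\log\psi(\tau)},\qquad0<\tau<1.\tag{3.9}$$

Together with $\tau=\psi(\tau)^{-\psi(\tau)}$, this gives the limits in (1).

Let $n$ range over $\{4,16,64,\dots\}$ and put $\tau_n=n^{-n}$. Since $\psi$ is nonincreasing and lies above its tangent at $\tau_n$,

$$\psi(\tau)\ge n-\max\{\tau/\tau_n-1,0\}.\tag{3.10}$$

Define

$$\ell_n(\rho,\tau)=n+\frac14+\sqrt n\Big(\frac\rho n-\frac\tau{\tau_n}\Big),\qquad\varphi(\rho,\tau)=\max\Big\{\psi(\tau),\ \rho,\ \sup_n\ell_n(\rho,\tau)\Big\}.\tag{3.11}$$

To prove (1), we claim that for all large $n$

$$\ell_n(0,\tau)\le\psi(\tau)-\frac1{12},\quad\forall\tau>0.\tag{3.12}$$

This is clear if $\psi(\tau)\ge n+1/3$. Otherwise, the mean value theorem for $\lambda\log\lambda$ gives $\tau/\tau_n\ge(3n+3)^{-1/3}$. By (3.10),

$$\psi(\tau)-\ell_n(0,\tau)\ge(\sqrt n-1)\frac\tau{\tau_n}-\frac14\ge\frac{\sqrt n-1}{(3n+3)^{1/3}}-\frac14,$$

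and the last expression tends to $\infty$. This proves (3.12).

It follows that on the strip $|\rho|<R$, all but finitely many $\ell_n$ lie below $\psi$. So $\varphi$ is there a maximum of finitely many convex functions. Those other than $\psi$ are bounded above on the strip, whereas $\psi(\tau)\to\infty$ as $\tau\downarrow0$. Hence (1) holds.

To prove (2), it suffices to consider subgradients of the functions attaining the maximum in (3.11), since $\partial\varphi$ is their convex hull. For $\rho$ the assertion is clear, and for $\psi$ it follows from (3.9). For $\ell_n$ we have $\alpha=n^{-1/2}$, $\beta<0$, and

$$\alpha\rho+\beta\tau=-\Delta-\frac14,\qquad\text{where }\Delta=n-\ell_n(\rho,\tau).$$

Suppose that $\Delta>0$. From $\ell_n\ge\psi$ and (3.10) we get $\tau/\tau_n-1\ge\Delta$. From $\ell_n\ge\rho$ we get $\rho\le n$. Thus

$$-\Delta=\frac14+\sqrt n\Big(\frac\rho n-\frac\tau{\tau_n}\Big)\le\frac14-\sqrt n\,\Delta\le\frac14-2\Delta.$$

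So $\Delta\le1/4$ in every case, and (2) follows.

To prove (3), take $\rho_n=n-\sqrt n/8$. Then $\ell_n(z_n)=n+1/8$, while $\psi(\tau_n)=n$ and $\rho_n<n$. For an index $m<n$ we have $4\le m\le n/4$, so

$$\ell_m(z_n)\le m+\frac14+\frac n{\sqrt m}\le n.$$

For an index $m>n$ we have $\tau_n/\tau_m\ge m$, so $\ell_m(z_n)\le m+1/4+\sqrt m(1-m)<0$. Hence $\varphi=\ell_n$ near $z_n$, and $\langle\nabla\ell_n,z_n\rangle=-1/8$. □

**Lemma 3.5.** *Suppose that $0\in C$ and that $C$ has no bounded slice. Then there is a weakly sequentially continuous seminorm $N$ on $H$ that has no continuous affine majorant on $C$. If $C$ contains a line, $N$ can be taken weakly continuous.*

*Proof.* If $C$ contains a line with direction $w$, take $N=|\langle w,\cdot\rangle|$.

In general, let $G$ be the closed convex hull of $\{(v,\alpha):v\in C,\ \alpha\le\|v\|\}$. Suppose that some point $(0,\beta)$ lies outside $G$. A hyperplane strictly separating it from $G$ is not vertical, because $(0,0)\in G$. It therefore yields (2.4), contrary to Lemma 2.4.

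So for every $j\ge1$ there is a finite convex combination of points of $C$ with

$$\Big\|\sum_i\lambda_{j,i}v_{j,i}\Big\|\le1,\qquad\sum_i\lambda_{j,i}\|v_{j,i}\|\ge4^j.$$

Let $P_j$ be the orthogonal projection onto the span of these points, and put $N(v)=\sum_j2^{-j}\|P_jv\|$. The series converges uniformly on bounded sets, so $N$ is weakly sequentially continuous. A continuous affine majorant $a$ would satisfy $a(\sum_i\lambda_{j,i}v_{j,i})\ge2^j$ for all $j$. This is impossible, since $a$ is bounded on the unit ball. □

**Theorem 3.6.** *Let $C$ be a nonempty closed convex subset of $H$ that is not an affine subspace and has no bounded slice. Then there is a bifunction $h$ on $C$ satisfying (h1)–(h3), and (H) with $f=0$, such that*

$$T_r^h\ne T_r^g$$

*for every $r>0$ and every standard bifunction $g$ on any closed convex set $D\subset H$.*

*Proof.* Choose a point $\bar x\notin C$ in the closed affine hull of $C$, and translate so that its projection onto $C$ is $0$. The functional $-\langle\bar x,\cdot\rangle$ is nonnegative on $C$. It does not vanish identically on $C$, since otherwise it would vanish at $\bar x$. After rescaling, we obtain a functional $\pi=\langle e_0,\cdot\rangle$ and a point $u\in C$ with

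$$\pi\ge0\text{ on }C,\qquad\pi(u)=1.$$

Let $\varphi$ and $N$ be given by Lemmas 3.4 and 3.5, and put $Pv=(N(v),\pi(v))$. For $\xi,\zeta\in[0,\infty)^2$ define

$$h_0(\xi,\zeta)=\begin{cases}\max\{\langle w,\zeta-\xi\rangle:w\in\partial\varphi(\xi)\},&\xi_2>0,\\0,&\xi_2=\zeta_2=0,\\-1-\xi_1,&\xi_2=0<\zeta_2,\end{cases}\tag{3.13}$$

and let $h(x,y)=h_0(Px,Py)$ for $x,y\in C$.

*Step 1.* The bifunction $h$ satisfies (h1)–(h3).

Condition (h1) is clear. If $\xi_2,\zeta_2>0$, then $h_0(\xi,\zeta)+h_0(\zeta,\xi)\le0$ because $\partial\varphi$ is monotone. If $\xi_2=0<\zeta_2$, Lemma 3.4(2) gives $h_0(\zeta,\xi)\le\xi_1+1=-h_0(\xi,\zeta)$. If $\xi_2=\zeta_2=0$, both terms vanish. So $h$ is monotone.

If $\pi(x)>0$, then $h(x,\cdot)$ is a maximum of functions $\alpha N+\beta\pi+\text{const}$ with $\alpha\ge0$. If $\pi(x)=0$, it vanishes on the face $C\cap\ker\pi$ and is a negative constant on the rest of $C$. In both cases it is convex.

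Since $P$ is weakly sequentially continuous, it remains to show that $h_0(\cdot,\zeta)$ is upper semicontinuous. At points with $\xi_2>0$ this is Lemma 2.2(2). Along the edge $\xi_2=0$ the function is continuous. Finally, let $\xi^j\to\xi$ with $\xi_2^j>0=\xi_2$. By Lemma 3.4(1), for large $j$

$$h_0(\xi^j,\zeta)=\psi'(\xi_2^j)(\zeta_2-\xi_2^j).$$

This tends to $0$ if $\zeta_2=0$, and to $-\infty$ if $\zeta_2>0$.

*Step 2.* If $v\in C$, $\pi(v)>0$, and $w\in\partial\varphi(Pv)$, then there is $v^*\in H$ such that

$$h(v,y)\ge\langle v^*,y-v\rangle\quad\forall y\in C,\qquad\langle v^*,v\rangle=\langle w,Pv\rangle.\tag{3.14}$$

Moreover, (H) holds with $f=0$.

By the Hahn–Banach theorem there is $\tilde v\in H$ with $\langle\tilde v,\cdot\rangle\le N$ and $\langle\tilde v,v\rangle=N(v)$. Writing $w=(\alpha,\beta)$, take $v^*=\alpha\tilde v+\beta e_0$. This gives (3.14).

In particular, $h(z,u)\le-h(u,z)\le\langle u^*,u-z\rangle$ for all $z\in C$. So with $a=u$, the expression in (H) tends to $-\infty$ as $\|z\|\to\infty$.

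*Step 3.* Suppose that $T_r^h=T_r^g$ for some $r>0$ and some standard $g$ on $D$. Then there is a continuous linear functional $L$ such that, for $v\in C$,

$$L(v)\ge-N(v)-\frac1{18},\tag{3.15}$$

$$L(v)\ge\frac1{18}\quad\text{if }Pv\text{ is sufficiently close to one of the points }z_n.\tag{3.16}$$

For $v$, $w$, and $v^*$ as in Step 2, we have $v\in T_r^h(v+rv^*)$. Hence $v\in D$, and $g(v,y)\ge\langle v^*,y-v\rangle$ for all $y\in D$. The points $v$ with $\pi(v)>0$ are dense in $C$, so $C\subset D$. By monotonicity,

$$g(0,v)\le-g(v,0)\le\langle w,Pv\rangle.\tag{3.17}$$

The function $g(0,\cdot)$ is convex, lower semicontinuous, and zero at $0$. So it has a minorant $-L-1/18$ with $L$ linear and continuous.

By Lemma 3.4(2), the right-hand side of (3.17) is at most $N(v)$. This gives (3.15) when $\pi(v)>0$, and hence on $C$ by density. By Lemma 3.4(3), the right-hand side of (3.17) is at most $-1/9$ when $Pv$ is near $z_n$. This gives (3.16).

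*Step 4.* No functional $L$ satisfies both (3.15) and (3.16).

Since $N$ has no continuous affine majorant on $C$, for each $j\ge1$ there is $w_j\in C$ with

$$N(w_j)>jL(w_j)+j^2(1+\pi(w_j)).$$

By (3.15), $(1+j)N(w_j)>\frac12j^2(1+\pi(w_j))$. Thus $N(w_j)\to\infty$, and the vectors $\hat w_j=w_j/N(w_j)$ satisfy

$$N(\hat w_j)=1,\qquad\pi(\hat w_j)\to0,\qquad L(\hat w_j)<1/j.$$

Fix $n$ so large that $\tau_n<1$ and $\tau_nN(u)<\rho_n$. By the intermediate value theorem there is $\beta_j\in(0,2\rho_n)$ such that $v_j=\tau_nu+\beta_j\hat w_j$ satisfies $N(v_j)=\rho_n$. For large $j$, the point $v_j$ is a convex combination of $u$, $w_j$, and $0$, so it belongs to $C$. Also $Pv_j\to z_n$. By (3.16), for large $j$

$$\frac1{18}\le L(v_j)\le\tau_nL(u)+\frac{2\rho_n}j.$$

Letting $j\to\infty$ and then $n\to\infty$, we reach a contradiction. □

Theorems 3.1 and 3.6, together with Lemma 2.4, give the announced characterization.

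**Corollary 3.7.** *For a nonempty closed convex subset $C$ of $H$, the following are equivalent.*

1. *The set $C$ is an affine subspace or has a bounded slice.*
2. *For every $h$ satisfying (h1)–(h3), there is a standard $g$ on $C$ with $g'=h'$.*
3. *For every standard $f$ and every $h$ satisfying (h1)–(h3) and (H), there is a standard $g$ on $C$ with $T_r^{f+h}=T_r^g$ for all $r>0$.*

*If $\dim H<\infty$, these conditions hold if and only if $C$ is an affine subspace or contains no line.*

For example, (3) fails on the half-plane $\mathbb R\times[0,\infty)$, where one may take $Pv=(|v_1|,v_2)$ in (3.13). It also fails on the positive cones of $\ell^2$ and $L^2(0,1)$. Indeed, each of these cones contains a weakly null sequence of unit vectors, whose large multiples violate (2.4).

*Remark 3.8.* Suppose that (h2) is strengthened to upper semicontinuity along weakly convergent nets. Theorem 3.1 then holds a fortiori. Theorem 3.6 holds whenever $C$ contains a line, because $P$ can then be taken weakly continuous. The finite-dimensional statement is unchanged. For this stronger form of (h2), we do not decide the case of infinite-dimensional sets that contain no line and have no bounded slice.
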